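\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asump}{Assumption}
\newtheorem{Prob}{Problem}
\newtheorem{Rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\av}{\operatorname{av}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\dd}{\mathbf d}

\begin{document}
\title{The Worst-Case Convergence Error of GenQSGD\\ for Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How the error of quantized federated learning (FL) depends on the algorithm parameters has been understood mainly through upper bounds. This paper determines that dependence for GenQSGD, the algorithm of Li, Cui, and Lau in which each worker has its own number of local iterations and every link has its own quantizer. First, we bound its error on smooth non-convex problems without assuming identically distributed data or bounded second moments. Then, we prove a lower bound of the same form for every choice of the local iteration numbers, mini-batch size, and quantization variances. It covers all step sizes at which the original theorem is informative. Finally, we optimize the step size and obtain, up to absolute constants, the number of global iterations needed to reach any sufficiently small error.
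\end{abstract}

\section{Introduction}
Edge devices differ in computing speed and link quality. An FL algorithm can adapt to them by assigning unequal workloads and by quantizing messages to unequal precisions. These choices are usually made by optimizing a convergence bound, so it matters whether the bound reflects the true behavior of the algorithm.

GenQSGD \cite{LCL} extends FedAvg \cite{FedAvg}, PR-SGD \cite{Yu}, and FedPAQ \cite{FedPAQ} to unequal workloads and quantization in both directions. Its convergence theorem \cite[Theorem 1]{LCL} assumes identically distributed data and a bound $G^2$ on the second moment of the stochastic gradients. The drift and quantization terms are proportional to $G^2$, and larger mini-batches do not reduce them. The extensions to step size sequences \cite{LCL2} and weighted averaging \cite{LCL3} also rely on gradient bounds. In \cite{FedCOM}, the authors need no such bound, but they treat equal workloads and uplink quantization only. In \cite{FedNova}, the authors treat unequal workloads and dissimilar data without quantization. These two analyses are the closest to ours.

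Less is known about lower bounds. For unquantized FedAvg with equal workloads, sharp or nearly sharp results exist for convex problems \cite{Woodworth,Glasgow,Patel}. For non-convex problems, \cite{Qin} gives an example of non-convergence at large step sizes, while \cite{Fradin} notes the absence of an iteration-complexity lower bound. The works \cite{Huang,Shadowheart,Begunov} study optimal complexities under compression and design other algorithms. They do not determine the error of GenQSGD.

This paper gives an explicit function $C$ for which the worst-case error $\mathcal E_*$ of GenQSGD satisfies
\[
c\min\{\rho L\Delta,\ C(c\gamma L)\}\le\mathcal E_*\le11\,C(\gamma L).
\]
Here $\gamma\le1/(L\bar K)$ is the step size, $L$ the smoothness constant, $\bar K$ the average workload, and $\Delta$ the initial gap. The constant $c$ is absolute, and the explicit factor $\rho$ does not depend on the number of global iterations. The upper bound improves on \cite[Theorem 1]{LCL}. Even without quantization, it can reduce the drift and bias terms of \cite{FedNova} by powers of the number of workers. The lower bound shows that each term and the step size condition are necessary up to absolute constants. We know of no earlier matching bounds for local SGD with unequal workloads and bidirectional quantization.

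Several ideas are borrowed. Comparing SGD with its noiseless trajectory, and producing bias by a jump in curvature, follow \cite{Glasgow}. Biased fixed points on dissimilar quadratics appear in \cite{SCAFFOLD,Woodworth,FedNova}. Building hard instances by interpolation, and letting noise raise the objective along unused coordinates, follow \cite{DS}.

{\bf Notation}: Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. We write $\av[z_n]=\frac1N\sum_{n=1}^Nz_n$. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants only. A function is $L$-smooth if its gradient is $L$-Lipschitz. Symbols introduced in a proof are local to it.

\section{System Model}
The system has a server, indexed by $0$, and workers indexed by $\mathcal N=\{1,\dots,N\}$. Sums over $n$ run over $\mathcal N$. Worker $n$ draws fresh independent copies of a random variable $\zeta_n$ and has the expected loss $f_n(\x)=\E[F(\x;\zeta_n)]$, $\x\in\mathbb R^D$.

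\begin{Prob}[Machine Learning Problem]
Minimize $f(\x)\triangleq\av[f_n(\x)]$, where $f^*\triangleq\inf f>-\infty$.
\end{Prob}

\begin{Asump}[Random Quantization]\label{A1}
Node $n\in\{0\}\cup\mathcal N$ uses a quantizer with $\E[\mathbf Q_n(\y)]=\y$ and $\E\|\mathbf Q_n(\y)-\y\|^2\le q_n\|\y\|^2$, where $q_n\ge0$. Each call uses independent randomness.
\end{Asump}
\begin{Asump}[Smoothness]
Every $f_n$ is $L$-smooth.
\end{Asump}
\begin{Asump}[Bounded Variances]
For all $\x$ and $n$, $\nabla F(\x;\zeta_n)$ has mean $\nabla f_n(\x)$, and $\E\|\nabla F(\x;\zeta_n)-\nabla f_n(\x)\|^2\le\sigma^2$.
\end{Asump}
\begin{Asump}[Bounded Dissimilarity]\label{A4}
For all $\x$ and $n$, $\|\nabla f_n(\x)-\nabla f(\x)\|\le\delta$. If $N=1$, we take $\delta=0$.
\end{Asump}

The identically distributed setting of \cite{LCL} has $\delta=0$.

\section{Algorithm Description and Convergence Analysis for GenQSGD}
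\subsection{Algorithm Description}
GenQSGD \cite{LCL} runs $K_0$ global iterations. In iteration $k_0$, worker $n$ starts from $\x_n^{(k_0,0)}=\hat\x^{(k_0)}$ and takes $K_n\ge1$ SGD steps with step size $\gamma$ and mini-batch size $B$. Its local models are $\x_n^{(k_0,k)}$, $k\le K_n$. The global model then becomes
\[
\hat\x^{(k_0+1)}=\hat\x^{(k_0)}+\mathbf Q_0\Big(\av\big[\mathbf Q_n(\x_n^{(k_0,K_n)}-\hat\x^{(k_0)})\big]\Big).
\]
We call $f(\hat\x^{(1)})-f^*$ the \emph{gap} and assume that it is at most $\Delta$.\footnote{In \cite{LCL}, the initial model is also quantized. We condition on the result. Our hard instances can be translated to start at the origin, which every admissible quantizer preserves.} Define
\[
K\triangleq\max_{n\in\mathcal N}K_n,\qquad S\triangleq\sum_nK_n,\qquad\bar K\triangleq\frac SN,\qquad p_k\triangleq\frac{|\{n\in\mathcal N:K_n>k\}|}{S}.
\]
The weights $p_0,\dots,p_{K-1}$ are non-increasing and sum to one. With $\bar\x^{(k_0,k)}\triangleq\av[\x_n^{(k_0,\min\{k,K_n\})}]$, we consider two errors:
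\[
\mathcal E\triangleq\frac1{K_0}\sum_{k_0=1}^{K_0}\sum_{k=0}^{K-1}p_k\E\|\nabla f(\bar\x^{(k_0,k)})\|^2,\qquad
\hat{\mathcal E}\triangleq\frac1{K_0}\sum_{k_0=1}^{K_0}\E\|\nabla f(\hat\x^{(k_0)})\|^2.
\]
The first is the quantity bounded in \cite{LCL}. The second concerns the global models themselves. Let $\mathcal E_*$ and $\hat{\mathcal E}_*$ be their suprema over all dimensions, losses, distributions, and quantizers that satisfy Assumptions \ref{A1}--\ref{A4} with gap at most $\Delta$.

\subsection{Convergence Analysis}
For $\tau>0$, let
\[
a_k(\tau)\triangleq(1+\tau)^k-1,\qquad b_k(\tau)\triangleq\Big(\sum_{j=0}^{k-1}(1+\tau)^{2j}\Big)^{1/2}.
\]
Set
\[
v^2\triangleq\frac{\sigma^2}B,\qquad w_n\triangleq\frac{(1+q_0)q_n}{N^2},\qquad W_n\triangleq\frac{(1+q_0)(1+q_n)}{N^2},\qquad\chi\triangleq\frac{\av[|K_n-\bar K|]}{\bar K}.
\]
Stability is governed by the function $\Gamma\triangleq\Gamma_1+\Gamma_2+\Gamma_3$ of $\tau$, where
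\[
\Gamma_1\triangleq\sum_kp_ka_k,\qquad\Gamma_2\triangleq(1+q_0)\tau\bar K,\qquad\Gamma_3\triangleq\frac1{\tau\bar K}\sum_nw_na_{K_n}^2.
\]
The error floor is governed by
\[
\Phi\triangleq\frac\tau{\bar K}\sum_nW_nb_{K_n}^2,\qquad\beta\triangleq\tau\sum_kp_kb_k,\qquad\Xi\triangleq(\Phi+\beta^2)v^2+(\Gamma_3+\Gamma_1^2)\delta^2.
\]
The ratios $\Gamma_i(\tau)/\tau$ and $\Xi(\tau)/\tau$ are non-decreasing. For given $\gamma$ and $K_0$, define
\[
C(\tau)\triangleq\begin{cases}\dfrac{\Delta}{\gamma K_0\bar K}+\Xi(\tau)+\chi^2\delta^2,&\Gamma(\tau)\le\frac1{16},\\[2mm]+\infty,&\text{otherwise}.\end{cases}
\]
Throughout, $t\triangleq\gamma L$.

\begin{Thm}[Convergence of GenQSGD]\label{T1}
Under Assumptions \ref{A1}--\ref{A4}, if $\Gamma(t)\le1/16$, then
\[
\max\{\mathcal E,\hat{\mathcal E}\}\le\frac{2\Delta}{\gamma K_0\bar K}+11\big(\Xi(t)+\chi^2\delta^2\big)\le11\,C(t).
\]
\end{Thm}
\begin{IEEEproof}
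All functions of $\tau$ are evaluated at $t$. Fix a global iteration and condition on its starting point $\x$. Let $\x^+$ be the next global model, $\g=\nabla f(\x)$, and $\g_n=\nabla f_n(\x)$. Let $\y_n^k$ be the iterates of noiseless gradient descent on $f_n$ from $\x$.

We have $\|\y_n^{k+1}-\x\|\le(1+t)\|\y_n^k-\x\|+\gamma\|\g_n\|$. Also, a gradient step is $(1+t)$-Lipschitz, and the sampling noise is conditionally centered. By induction, for $k\le K_n$,
\begin{equation}\label{couple}
L\|\y_n^k-\x\|\le a_k(\|\g\|+\delta),\qquad\E\|\x_n^k-\y_n^k\|^2\le\gamma^2v^2b_k^2.
\end{equation}
Hence $\E\|\nabla f_n(\x_n^k)-\g_n\|\le a_k(\|\g\|+\delta)+tvb_k$. Since $\av[\g_n-\g]=0$, for every $k$,
\[
\big\|\av[\min\{k,K_n\}(\g_n-\g)]\big\|\le\delta\av\big[|\min\{k,K_n\}-\min\{k,\bar K\}|\big]\le\bar K\chi\delta.
\]
Put $\eta=\beta v+(\Gamma_1+\chi)\delta$ and $h=(1+\Gamma_1)\|\g\|+\eta$, so that $h^2\le2.26\|\g\|^2+2\eta^2$. Summing over the local steps gives
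\begin{equation}\label{mean}
\E[\x^+-\x]=-\gamma\bar K(\g+\mathbf e),\qquad\|\mathbf e\|\le\Gamma_1\|\g\|+\eta,\qquad\|\E[\bar\x^k]-\x\|\le\gamma\bar Kh.
\end{equation}

The updates $\mathbf u_n=\x_n^{K_n}-\x$ are independent. Assumption \ref{A1} and \eqref{couple} yield
\begin{align*}
\frac L2\E\|\x^+-\x\|^2&\le\frac{L(1+q_0)}2\Big(\gamma^2\bar K^2h^2+\frac1{N^2}\sum_n\big(\gamma^2v^2b_{K_n}^2+q_n\E\|\mathbf u_n\|^2\big)\Big)\\
&\le\gamma\bar K\Big(\frac{\Gamma_2}2h^2+2\Gamma_3(\|\g\|^2+\delta^2)+\Phi v^2\Big),
\end{align*}
where we used $\E\|\mathbf u_n\|^2\le4a_{K_n}^2(\|\g\|^2+\delta^2)/L^2+2\gamma^2v^2b_{K_n}^2$. By smoothness, \eqref{mean}, and $\eta\|\g\|\le\|\g\|^2/8+2\eta^2$,
\[
\frac{f(\x)-\E f(\x^+)}{\gamma\bar K}\ge\Big(\frac78-2\Gamma\Big)\|\g\|^2-\Phi v^2-2\Gamma_3\delta^2-\frac{33}{16}\eta^2.
\]
Telescoping over the global iterations gives
\begin{equation}\label{hat}
\hat{\mathcal E}\le\frac43\Big(\frac\Delta{\gamma K_0\bar K}+\Phi v^2+2\Gamma_3\delta^2+\frac{33}{16}\eta^2\Big).
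\end{equation}

Finally, \eqref{couple}, \eqref{mean}, and independence imply $L^2\E\|\bar\x^k-\x\|^2\le(t\bar K)^2h^2+t\bar K\Phi v^2$. As $t\bar K\le1/16$,
\[
\E\|\nabla f(\bar\x^k)\|^2\le\tfrac54\|\g\|^2+5L^2\E\|\bar\x^k-\x\|^2\le1.3\|\g\|^2+0.04\eta^2+\tfrac5{16}\Phi v^2.
\]
Combine this with \eqref{hat} and $\eta^2\le3(\beta^2v^2+\Gamma_1^2\delta^2+\chi^2\delta^2)$.
\end{IEEEproof}

\begin{Rmk}[Interpretation of Theorem \ref{T1}]
The term $\Phi v^2$ is sampling variance, enlarged by quantization. The term $\Gamma_3\delta^2$ comes from quantizing updates that would otherwise cancel. The terms $\beta^2v^2$ and $\Gamma_1^2\delta^2$ are local drift, and $\chi^2\delta^2$ is the bias of unequal workloads. If $tK\le1$, then $a_k(t)\asymp tk$ and $b_k(t)\asymp\sqrt k$, so
\begin{equation}\label{simple}
\Gamma_1\asymp\frac tS\sum_nK_n(K_n-1),\quad\Gamma_3\asymp\frac t{\bar K}\sum_nw_nK_n^2,\quad\Phi\asymp\frac t{\bar K}\sum_nW_nK_n,\quad\beta\asymp\frac tS\sum_n(K_n-1)^{3/2}.
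\end{equation}
\end{Rmk}

\begin{Rmk}[Comparison with the Original Theorem]\label{R2}
Let $\delta=0$ and $\E\|\nabla F\|^2\le G^2$, so that we may take $\sigma\le G$. With $Q=\frac1S\sum_n(q_0+q_n+q_0q_n)K_n^2$, the bound of \cite[Theorem 1]{LCL} is
\begin{equation}\label{old}
\frac{2\Delta}{\gamma K_0\bar K}+4t^2K^2G^2+\frac{tv^2}N+2tQG^2.
\end{equation}
For $tK\le1$, \eqref{simple} gives $\Gamma\lesssim t(K+Q)$, $\Phi\lesssim t(1+Q)/N$, and $\beta^2\lesssim t^2K$. Thus, if $tK>1$ or $\Gamma(t)>1/16$, then \eqref{old} is no better in order than the trivial bound $\mathcal E\le G^2$. Otherwise, Theorem \ref{T1} applies. Up to constants, it replaces $K^2G^2$ by at most $K\sigma^2/B$, and $QG^2$ by at most $Q\sigma^2/(NB)$. If the uplink quantizers are correlated, the same proof works with $Nq_n$ in place of $q_n$, $n\in\mathcal N$, and the result still implies \eqref{old} up to a constant.
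\end{Rmk}

\begin{Rmk}[Comparison without Quantization]
For FedAvg under Assumption \ref{A4}, \cite[Theorems 1 and 2]{FedNova} give drift terms of orders $t^2v^2\sum_nK_n(K_n-1)/S$ and $t^2\delta^2K(K-1)$. Their bias is $\delta^2$ times the chi-square divergence of $(1/N)_n$ from $(K_n/S)_n$. For $tK\le1$, our three corresponding terms are never larger in order, by \eqref{simple} and the Cauchy--Schwarz inequality. If one worker takes about $N^{2/3}$ steps and the others take two, they are smaller by factors of order $N^{1/3}$, $N^{2/3}$, and $N^{1/3}$. A total variation bound on such a bias was used for strongly convex problems in \cite{Rodio}.
\end{Rmk}

\section{Worst-Case Analysis for GenQSGD}
In this section, we first construct instances on which GenQSGD does not converge when $\Gamma$ is large. Then, we construct instances that attain the error floor. We assume $t\bar K\le1$ throughout and put
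\[
\rho=\rho(t)\triangleq\begin{cases}1,&tK\le1,\\N^{-2}e^{-3tK},&tK>1.\end{cases}
\]

\subsection{Preliminaries}
We use the following result of \cite[Theorem 7]{DS}, which builds on \cite{THG}. See also \cite[Theorem 1]{AKZ}.

\begin{Lem}[Smooth Interpolation]\label{L1}
Finitely many triples $(\x_i,\g_i,\phi_i)$ are the points, gradients, and values of an $L$-smooth function if and only if, for all $i,j$,
\[
\Big|\phi_j-\phi_i-\tfrac12\langle\g_i+\g_j,\x_j-\x_i\rangle\Big|+\frac{\|\g_j-\g_i\|^2}{4L}\le\frac L4\|\x_j-\x_i\|^2.
\]
The function can then be chosen with minimum value $\min_i\{\phi_i-\|\g_i\|^2/(2L)\}$.
\end{Lem}

We use two operations on instances.

\emph{Truncation.} Take a finite set of points containing $\hat\x^{(1)}$. By Lemma \ref{L1}, an $L$-smooth $f$ can be replaced by one with the same values and gradients on this set, whose gap is the maximum over the set of
\begin{equation}\label{gap}
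f(\hat\x^{(1)})-f(\x)+\|\nabla f(\x)\|^2/(2L).
\end{equation}

\emph{Scaling.} Replace $F$ by $r^2F(\cdot/r;\zeta)$, $\mathbf Q_n$ by $r\mathbf Q_n(\cdot/r)$, and $\hat\x^{(1)}$ by $r\hat\x^{(1)}$. This preserves $L$ and $q_n$, and multiplies the errors, the gap, $\sigma^2$, and $\delta^2$ by $r^2$. Taking a suitable $r\le1$ shows that
\begin{equation}\label{scale}
\text{both errors}\ge E_0\ \text{ and }\ \rho L\cdot\text{gap}\lesssim E_0\quad\Longrightarrow\quad\mathcal E_*,\hat{\mathcal E}_*\gtrsim\min\{E_0,\rho L\Delta\}.
\end{equation}

\subsection{Instances without Convergence}
We say that GenQSGD \emph{stalls} if $\mathcal E_*,\hat{\mathcal E}_*\ge e^{-3tK}L\Delta/16$ for every $K_0$, even when $\sigma=\delta=0$. The idea is to make every global iteration a congruent copy of the first.

\begin{Lem}[Repeating a Local Trajectory]\label{L2}
Let $\y_0,\dots,\y_K$ have steps $\dd_k=\y_{k+1}-\y_k$, with $\dd_0\ne0$. Let $U$ be a Euclidean isometry with linear part $O$. Let $M\ge1$ and $0<\lambda\le t/(60M^3)$. Suppose that, for all $0\le j\le k<K$ and $r\in\mathbb Z$:
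\begin{itemize}
\item[(a)] $\|\dd_{k+1}-\dd_k\|\le M\lambda\|\dd_k\|$ if $k<K-1$;
\item[(b)] $\sum_{i=j}^{k-1}\|\dd_i\|\le M\|U^r\y_k-\y_j\|$;
\item[(c)] $\z=U^r\y_k-\y_k$ satisfies $\|O^r\dd_k-\dd_k\|\le M\lambda\|\z\|$ and $|\langle\dd_k,\z\rangle|\le M\lambda\|\z\|^2$.
\end{itemize}
Suppose also that, for some admissible quantizers, the updates $O^r(\y_{K_n}-\y_0)$ always move the global model from $U^r\y_0$ to some $U^{r'}\y_0$ with $r\le r'\le r+N$. Then GenQSGD stalls.
\end{Lem}
\begin{IEEEproof}
For $0\le r\le NK_0$ and $k<K$, assign to $U^r\y_k$ the gradient $-O^r\dd_k/\gamma$ and the value $-\sum_{i<k}\|\dd_i\|^2/\gamma$. By symmetry, it suffices to check Lemma \ref{L1} for pairs $\y_j$, $U^r\y_k$ with $j\le k$ and $r\in\mathbb Z$. Let $d$ be their distance and $\ell=M\lambda/\gamma$.

Join the two points by the chain $\y_j,\y_{j+1},\dots,\y_k,U^r\y_k$. By (b), its length is $\Lambda\le3Md$. By (a) and (c), on a link of length $s$ the gradient changes by at most $\ell s$, and the first-order Taylor remainder has magnitude at most $\ell s^2$. Summing along the chain bounds these two quantities for the endpoints by $\ell\Lambda$ and $\ell\Lambda^2$. Since $L\ge60M^2\ell$, the left side in Lemma \ref{L1} is at most
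\[
\tfrac32\ell\Lambda^2+\ell^2\Lambda^2/(4L)\le Ld^2/4.
\]

Give the interpolant to all workers. They follow the prescribed paths, so the gradient norm at every global model is $g=\|\dd_0\|/\gamma$. At local step $k$ it is at most $(1+t)^kg$. Hence the gap is at most $e^{2tK}g^2/L$, and we scale so that $g^2=e^{-2tK}L\Delta$. By \eqref{couple}, $\|\nabla f(\bar\x^{(k_0,k)})\|\ge g/2$ for $k\le1/(4t)$. These indices have total weight at least $\min\{1,1/(4tK)\}\ge e^{-tK}/4$.
\end{IEEEproof}

\begin{Lem}[Stalling Caused by Quantization]\label{L3}
Let $c_1=1/(60\cdot13^3)$ and $0<\lambda\le c_1t$. If $\Gamma_1(\lambda)\le1/4$ and $\Gamma_2(\lambda)+\Gamma_3(\lambda)\ge50$, then GenQSGD stalls.
\end{Lem}
\begin{IEEEproof}
Evaluate all functions at $\lambda$. Let $u_k=1-(1+\lambda)^{-k}$ and $\bar u=\av[u_{K_n}]$. We have $u_k+a_k\ge2k\ln(1+\lambda)\ge\frac74\lambda k$ and $\av[a_{K_n}]=(1+\Gamma_1)\lambda\bar K$. Therefore $\lambda\bar K/2\le\bar u\le\lambda\bar K$, and $\kappa=\av[a_{K_n}]/\bar u\le5/2$. Define
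\[
\y_k=(u_k,\ a_k-\kappa u_k),\qquad\text{so that}\qquad\y_0=0,\quad\av[\y_{K_n}]=(\bar u,0).
\]
Let $U$ be translation by $(P,0)$, with $P\ge2$ chosen below.

The path is the image of the coordinatewise increasing path $(u_k,a_k)$ under a shear. The shear and its inverse have norm at most $3$. This gives $\|\y_k\|\ge a_k/3$, and gives (a) and the case $r=0$ of (b) with $M=13$. As $u_k\in[0,1)$, taking $r\ne0$ only increases the distance in (b). Condition (c) holds because $O$ is the identity and $0\le u_{k+1}-u_k\le\lambda$.

Let $J=\lfloor1+q_0\rfloor\ge(1+q_0)/2$. Let $\mathbf Q_0(\y)$ equal $J\y$ with probability $1/J$ and $0$ otherwise. This quantizer is admissible. If $J\bar u\ge2$, use exact uplinks and $P=J\bar u$, and apply Lemma \ref{L2}.

Otherwise, take $P=2$ and $h=2/J>\bar u$. Now $\Gamma_2\le4J\bar u<8$, so $\Gamma_3\ge36$ and
\[
\Sigma\triangleq\frac1{N^2}\sum_nq_n\|\y_{K_n}\|^2\ge\frac{\lambda\bar K\Gamma_3}{9(1+q_0)}\ge h\bar u.
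\]
Let $I_n$ be independent Bernoulli variables with means $\varpi_n=\bar uq_n\|\y_{K_n}\|^2/(hN^2\Sigma)$. These means sum to $\bar u/h<1$. Set
\[
\mathbf Q_n(\y_{K_n})=\y_{K_n}+\big(Nh(I_n-\varpi_n),0\big),
\]
and let $\mathbf Q_n$ be exact on other inputs. Its variance is at most $N^2h^2\varpi_n\le q_n\|\y_{K_n}\|^2$. The server's average is $(h\sum_nI_n,0)$, so it sends $0$ or $(P\sum_nI_n,0)$. Lemma \ref{L2} applies again.
\end{IEEEproof}

\begin{Lem}[Stalling Caused by Averaging]\label{L4}
There is an absolute constant $c_2>0$ such that GenQSGD stalls whenever $\Gamma_1(c_2t)\ge1/32$.
\end{Lem}
\begin{IEEEproof}
Let $\varepsilon=1/400$ and $\lambda=c_0t$, where the absolute constant $c_0\le\varepsilon$ is fixed at the end. Write $a_k=a_k(\lambda)$. For $A\ge1$, let $s_k=a_k/(a_k+A)$ and $P(A)=\av[s_{K_n}]\le\lambda\bar K\le\varepsilon$.

\emph{Step 1: choice of $A$.} We claim that some $A\ge1$ satisfies
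\begin{equation}\label{two}
\av[s_{K_n}(1-s_{K_n})]\le\varepsilon P(A).
\end{equation}
The left side equals $-AP'(A)$. If the claim fails, then $P(A)\le\lambda\bar KA^{-\varepsilon}$ for all $A\ge1$. For $k\ge1/\lambda$, we have $a_k\ge1$ and $\bar Kp_k\le2P(a_k)$, so $p_k\le4\lambda e^{-\varepsilon\lambda k/2}$. Using $a_k(\tau)\le\tau ke^{\tau k}$, we obtain for $\tau\le\varepsilon\lambda/4$
\[
\Gamma_1(\tau)\le\frac{e\tau}\lambda+4\lambda\tau\sum_{k\ge1}ke^{-\varepsilon\lambda k/4}\le\Big(e+\frac{64}{\varepsilon^2}\Big)\frac\tau\lambda.
\]
This contradicts the hypothesis when $c_2/c_0$ is small enough. Fix $A$ satisfying \eqref{two} and write $P=P(A)$. The increments
\[
\dot s_k\triangleq s_{k+1}-s_k=\frac{A\lambda(1+a_k)}{(a_k+A)(a_{k+1}+A)}
\]
satisfy $0<\dot s_k\le\lambda$ and $(1+\lambda)^{-1}\le\dot s_{k+1}/\dot s_k\le1+\lambda$.

\emph{Step 2: a planar spiral.} For $\alpha\in[1/4,1]$, let $\mu=\alpha+5\pi\mathrm i/3$ and $Y_k=e^{\mu s_k}\in\mathbb C$. The error bound for linear interpolation gives $|e^{\mu s}-1-s(e^\mu-1)|\le40s(1-s)$ on $[0,1]$. By \eqref{two},
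\[
\av[Y_{K_n}]=1+PZ,\qquad|Z-(e^\mu-1)|\le0.1.
\]
Thus $|Z|\le4$ and $\operatorname{Im}Z\le-1$. Moreover, $\operatorname{Re}Z\le-1/4$ at $\alpha=1/4$ and $\operatorname{Re}Z\ge1/4$ at $\alpha=1$. By continuity, some $\alpha$ gives $|1+PZ|=1$. For this $\alpha$, $\av[Y_{K_n}]=e^{-\mathrm i\omega}$ with $\omega>0$ and $\omega\asymp P$.

\emph{Step 3: lifting to $\mathbb C\times\mathbb R$.} Let
\[
m_k=\operatorname{Im}(\overline{Y_k}Y_{k+1})=e^{\alpha(s_k+s_{k+1})}\sin(5\pi\dot s_k/3)\asymp\dot s_k,\qquad H_k=\sum_{j<k}m_j\asymp s_k.
\]
Then $\kappa=(\omega/\av[H_{K_n}])^{1/2}\asymp1$. Define
\[
\y_k=(Y_k,\kappa H_k),\qquad U(Y,h)=(e^{-\mathrm i\omega}Y,\ h+\omega/\kappa).
\]
We have $\av[\y_{K_n}]=U\y_0$, so exact communication has the property required in Lemma \ref{L2}.

By the formulas above, $\dd_k/\dot s_k$ is a bounded Lipschitz function of $(s_k,s_{k+1})$, with absolute constants. Also, $|Y_k|-|Y_j|\ge(s_k-s_j)/4$ for $j\le k$. Hence $\|\dd_k\|\asymp\dot s_k$, and (a) follows from Step 1. Since $U$ preserves $|Y|$, (b) follows as well.

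For (c), put $\varphi=r\omega$, so that $\z=((e^{-\mathrm i\varphi}-1)Y_k,\varphi/\kappa)$. Then $\|\z\|\gtrsim|\varphi|$ and $\|O^r\dd_k-\dd_k\|\lesssim\lambda|\varphi|$. The vector $\mathbf n=(-\mathrm iY_k,1/\kappa)$ satisfies $\langle\dd_k,\mathbf n\rangle=-m_k+m_k=0$ and $\|\z-\varphi\mathbf n\|\le e\varphi^2/2$. Thus $|\langle\dd_k,\z\rangle|\lesssim\lambda\|\z\|^2$.

So (a)--(c) hold with an absolute $M$ that does not depend on $c_0$. Take $c_0=\min\{\varepsilon,1/(60M^3)\}$.
\end{IEEEproof}

\subsection{Instances Attaining the Error Floor}
Fix $c_3=\min\{c_1,c_2\}/4800$, $\theta=c_3t$, and $\ell=c_3L$. In this subsection, we assume $\Gamma(3\theta)\le1/16$, so that $\theta\bar K\le1/48$. Functions of $\tau$ are evaluated at $\theta$ unless stated otherwise. The next lemma turns quantization errors into a persistent gradient.

\begin{Lem}[Collecting Quantization Errors]\label{L5}
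Consider an unquantized instance. Suppose that, on an event of probability at least $1/2$, in every global iteration the update of worker $n$ has norm at least $m_n$ and the average update has norm at least $m_0$. For $\nu\ge0$, let
\[
V_n=\gamma^2\nu^2\sum_{j<K_n}(1-\theta)^{2j},\qquad V=\sum_n(W_nV_n+w_nm_n^2)+q_0m_0^2,\qquad E_1=\frac{\ell^2V}{16\theta\bar K}.
\]
One can append a coordinate with sample variance $B\nu^2$ and choose admissible quantizers so that the old coordinates evolve as before, both errors increase by at least $E_1$, and the gap increases by $4E_1/\ell$.
\end{Lem}
\begin{IEEEproof}
Append a coordinate $\xi$ with loss $\ell\xi^2/2\pm\sqrt B\nu\xi$ at every worker. Use $\mathbf Q_n(\y)=\y\pm\sqrt{q_n}\|\y\|\mathbf e_\xi$ at every node. All signs are independent and uniform. Condition on old samples that lie in the given event.

Given the current global value $\xi$, the next global value and the intermediate averages have means $r\xi$ with $r\in[1-\theta\bar K,1]$. The $\xi$-coordinate of the server's input has variance at least $V'=N^{-2}\sum_n(V_n+q_n(V_n+m_n^2))$. That of its output therefore has variance at least $V'+q_0(V'+m_0^2)=V$. Consequently,
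\[
\E[\xi_{k_0+1}^2]\ge(1-2\theta\bar K)\E[\xi_{k_0}^2]+V.
\]
Start from $\xi_1^2=V/(2\theta\bar K)$. Then $\E[\xi_{k_0}^2]\ge\xi_1^2$ for all $k_0$, and the intermediate averages have second moment at least $\xi_1^2/4$. Removing the conditioning, the contribution to either error is at least $\ell^2\xi_1^2/8=E_1$. The added gap is $\ell\xi_1^2/2$.
\end{IEEEproof}

\begin{Lem}[Error Floor Caused by Sampling]\label{L6}
$\mathcal E_*,\hat{\mathcal E}_*\gtrsim\min\{\rho L\Delta,\ (\Phi+\beta^2)v^2\}$.
\end{Lem}
\begin{IEEEproof}
Let $\nu^2=v^2/2$. From $b_k^2\ge k+\theta k(k-1)$ and $b_k^2=a_k(a_k+2)/(\theta(2+\theta))$, we get
\begin{equation}\label{ab}
\max\Big\{\sqrt\theta\,k,\frac{a_k}{\sqrt{3\theta}}\Big\}\le b_k\le\frac{1+a_k}{\sqrt{2\theta}},\qquad\beta\le\sqrt{\theta/2}\,(1+\Gamma_1)\le\sqrt\theta.
\end{equation}
Note also that $\Phi\ge\theta/N$, and that $V_n\gtrsim\gamma^2\nu^2b_{K_n}^2$ whenever $\theta K_n\le1$. If $N=1$, Lemma \ref{L5} applied to the zero loss gives $E_1\gtrsim\Phi v^2\ge\beta^2v^2$, and \eqref{scale} finishes the proof. Assume now that $N\ge2$.

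\emph{Step 1: the instance.} The variables are $u\in\mathbb R$ and $\z\in\mathbb R^m$, with $m=(K_0SB)^2$. Each sample adds the gradient noise $\pm(\sigma/\sqrt2)\mathbf e_i$ in a uniformly chosen coordinate of $\z$. With probability at least $1/2$, no coordinate is chosen twice in the whole run. We work on this event. A sample moves its coordinate by $s=\gamma\sigma/(\sqrt2B)$, and $Bs^2=\gamma^2\nu^2$.

Let $\mathbf r(\z)$ be $\z$ minus its projection onto the cube $[-2s/3,2s/3]^m$. For $g\ge0$, define
\[
\Psi(u,R)=gu-\frac\ell2\big(R^2+(u+R)_+^2+(u-R)_+^2-2u_+^2\big).
\]
This function is $7\ell$-smooth and even in $R$. For $R\ge0$,
\[
\partial_u\Psi=g-\ell(R-|u|)_+,\qquad\ell R\le-\partial_R\Psi\le3\ell R.
\]
Let $\phi$ be an even $L/2$-smooth function that vanishes on $[0,2s/3]$ and equals $Ls^2/72$ on $[s,\infty)$. Between these intervals, its derivative is a tent. All workers use
\[
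f(u,\z)=\Psi(u,\|\mathbf r(\z)\|)+\sum_i\phi(z_i),
\]
and start at the origin.

To check smoothness, consider $\tilde\Psi(u,\mathbf r)=\Psi(u,\|\mathbf r\|)$. For two points with fixed $u$-coordinates and radii, the squared distance and the squared gradient difference are affine in the cosine of the angle between $\mathbf r$ and $\mathbf r'$. At cosines $\pm1$, the Lipschitz inequality is that of $\Psi$. So $\tilde\Psi$ is $7\ell$-smooth. The first term of $f$ has gradient $(\nabla\tilde\Psi)(u,\mathbf r(\z))$, and $\mathbf r$ is $1$-Lipschitz. Hence $f$ is $L$-smooth.

\emph{Step 2: one global iteration.} Suppose that it starts with $u=0$ and $\z$ in the cube. Coordinates in the cube have zero gradient. A sampled coordinate jumps to magnitude $s$ and then moves outward, so $\phi'$ vanishes along the path. For every worker, $u$ and $R=\|\mathbf r(\z)\|$ follow the same deterministic recursion from $(0,0)$:
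\[
u_{k+1}=u_k-\gamma g+\theta(R_k-|u_k|)_+,\qquad R_{k+1}^2=\big(R_k-\gamma\partial_R\Psi(u_k,R_k)\big)^2+\gamma^2\nu^2/9.
\]
In particular,
\begin{equation}\label{Rk}
\gamma\nu b_k(\theta)/3\le R_k\le\gamma\nu b_k(3\theta)/3.
\end{equation}
A newly sampled coordinate is nonzero at only one worker, where its magnitude is at most $s(1+a_K(3\theta)/3)$. Moreover, $a_K(3\theta)/N\le3\theta\bar K(1+\Gamma_1(3\theta))<0.07$. As $N\ge2$, all averaged models have $\z$ in the cube. There $\partial_uf=g$.

\emph{Step 3: choice of $g$.} The map $u\mapsto u+\theta(R-|u|)_+$ is non-decreasing, and $R_{k+1}\ge(1+\theta)R_k$. By induction, $-\gamma gk\le u_k\le R_k/2$.

At $g=\beta\nu/6$, \eqref{ab} and \eqref{Rk} therefore give $|u_k|\le R_k/2$. It follows that
\[
\av[u_{K_n}]=\bar K\sum_kp_k(u_{k+1}-u_k)\ge\gamma\bar K\sum_kp_k(\theta\nu b_k/6-g)=0.
\]
For large $g$, the average is negative by \eqref{Rk}. By continuity, it vanishes at some $g\ge\beta\nu/6$. With this $g$, Step 2 applies in every global iteration, and both errors are at least $g^2/2$.

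\emph{Step 4: quantization.} The workers' updates in $\z$ have disjoint supports. So Lemma \ref{L5} applies with $m_n=\gamma\nu b_{K_n}/3$ and $m_0^2=N^{-2}\sum_nm_n^2$, giving
\[
V=\sum_n\big(W_nV_n+(W_n-N^{-2})m_n^2\big).
\]
Up to a constant, $E_1$ accounts for all of $\Phi v^2$ except possibly $\frac{\theta v^2}{N^2\bar K}\sum_{n:\theta K_n>1}b_{K_n}^2$. For such $n$, we have $a_{K_n}\ge\frac54\theta K_n>1$. By \eqref{ab},
\[
\theta\sum_{k<K_n}b_k\ge\frac{a_{K_n}-\theta K_n}{\sqrt{3\theta}}\gtrsim b_{K_n}.
\]
Thus $\beta^2\gtrsim S^{-2}\sum_{n:\theta K_n>1}b_{K_n}^2$, which covers the remaining part because $\theta\bar K\le1$. We conclude that $E_0\triangleq g^2/2+E_1\gtrsim(\Phi+\beta^2)v^2$.

\emph{Step 5: the gap.} Truncate $f$ at all local and averaged models of the finitely many runs in the event of Step 1. This leaves those runs unchanged. At averaged models, \eqref{gap} is at most $g^2/\ell$. At local step $k$, exactly $kB$ coordinates lie outside the cube. By smoothness of $\Psi$, \eqref{gap} is at most
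\[
\frac{g^2}\ell+5\ell(u_k^2+R_k^2)-\frac{kL\gamma^2\nu^2}{72}\le(1+5\theta^2k^2)\frac{g^2}\ell+k\gamma^2\nu^2\Big(\ell e^{6\theta k}-\frac L{72}\Big).
\]
If $tK\le1$, the last term is non-positive. Otherwise, it is at most $\theta\nu^2e^{7\theta K}/\ell\le N\Phi\nu^2e^{tK}/\ell$. In both cases $\rho L\cdot\text{gap}\lesssim E_0$, and \eqref{scale} applies.
\end{IEEEproof}

\begin{Lem}[Error Floor Caused by Dissimilarity]\label{L7}
$\mathcal E_*,\hat{\mathcal E}_*\gtrsim\min\{\rho L\Delta,\ (\Gamma_3+\Gamma_1^2+\chi^2)\delta^2\}$.
\end{Lem}
\begin{IEEEproof}
We may assume $N\ge2$. Let $\mathcal A$ consist of $\lfloor N/2\rfloor$ workers with the largest $K_n$, and let $\mathcal B$ contain the rest. Define
\[
X_k=\frac1{|\mathcal A|}\sum_{n\in\mathcal A}\ \sum_{j<\min\{k,K_n\}}(1+\theta)^j,\qquad Y_k=\frac1{|\mathcal B|}\sum_{n\in\mathcal B}\ \sum_{j<\min\{k,K_n\}}(1-3\theta)^j,
\]
and $X=X_K$, $Y=Y_K$. The difference $X_k-Y_k$ is non-negative and non-decreasing. Also, $Y\le\bar K$ and $X\le3\bar K(1+\Gamma_1)$. If $m$ is a number separating the workloads of the two groups, then
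\[
X-Y\ge\bar K\Gamma_1+\av[|K_n-m|]\ge\bar K(\Gamma_1+\chi/2).
\]

Let $d=\delta/9$. Let $\phi(0)=0$, and let $\phi'(x)$ be $\ell x$ clipped to $[-d,d]$. On $\mathbb R$, use the noiseless losses
\[
f_n(x)=-\frac{NdY}{|\mathcal A|X}x-\frac\ell2x^2\quad(n\in\mathcal A),\qquad f_n(x)=\frac{Nd}{|\mathcal B|}x-\frac\ell2x^2+4\phi(x)\quad(n\in\mathcal B).
\]
Their derivatives differ by at most $9d=\delta$, and
\[
g\triangleq f'(0)=d(1-Y/X)\ge d(\Gamma_1+\chi)/7.
\]
Start at $0$. The workers in $\mathcal B$ stay in the interval $|x|\le d/\ell$, on which $\ell\le f''\le2\ell$. The averaged models are
\[
\bar x^k=\gamma d\Big(\frac YX(X_k-Y_k)-\Big(1-\frac YX\Big)Y_k\Big).
\]
Both terms in the outer parentheses lie in $[0,(1-Y/X)Y]$, and they are equal at $k=K$. Thus every global iteration returns to $0$, and $|\bar x^k|\le\gamma\bar Kg$. Both errors are therefore at least $g^2/4$.

Apply Lemma \ref{L5} with $\nu=m_0=0$, taking $m_n$ to be the length of worker $n$'s update. If $Y<X/2$, then $g^2\gtrsim\delta^2\ge\Gamma_3\delta^2$. If $Y\ge X/2$, then $m_n\gtrsim da_{K_n}/\ell$ for all $n$; for $n\in\mathcal B$, this uses $\theta K_n\le3\theta\bar K\le1/16$. In that case $E_1\gtrsim\Gamma_3\delta^2$. So in both cases, $E_0\triangleq g^2/4+E_1\gtrsim(\Gamma_3+\Gamma_1^2+\chi^2)\delta^2$.

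Finally, truncate $f$ at the local and averaged models, with $L/2$ in place of $L$. Keep the $4\ell$-smooth differences $f_n-f$ unchanged, so that the new $f_n$ are $L$-smooth. Points with $|x|\le d/\ell$ require a gap of at most $2g^2/\ell$. All points have this property when $tK\le1$. If $tK>1$, then $|x|\le3de^{\theta K}/\ell$ at all points, so the gap is $\lesssim d^2e^{tK}/\ell$. In that case $K\ge2$ and $\Gamma_1\ge\theta K(K-1)/(2S)\gtrsim1/N$, so $d\lesssim Ng$. Hence $\rho L\cdot\text{gap}\lesssim E_0$, and \eqref{scale} applies.
\end{IEEEproof}

\subsection{Lower Bound}
\begin{Thm}[Worst-Case Error of GenQSGD]\label{T2}
There is an absolute constant $c\in(0,1)$ with the following property. For all $N$, $K_0,\dots,K_N$, $B$, $q_0,\dots,q_N$, $L$, $\Delta$, $\sigma$, $\delta$, and all $\gamma\in(0,1/(L\bar K)]$,
\[
c\min\{\rho(t)L\Delta,\ C(ct)\}\ \le\ \mathcal E_*,\ \hat{\mathcal E}_*\ \le\ 11\,C(t).
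\]
\end{Thm}
\begin{IEEEproof}
The upper bound is Theorem \ref{T1}. For the lower bound, first suppose that $\Gamma(3\theta)>1/16$. Put $\lambda=\min\{c_1,c_2\}t=1600\cdot3\theta$. If $\Gamma_1(\lambda)\ge1/32$, Lemma \ref{L4} applies. Otherwise, $(\Gamma_2+\Gamma_3)(3\theta)>1/32$, so $(\Gamma_2+\Gamma_3)(\lambda)\ge50$ and Lemma \ref{L3} applies. Either way, both worst-case errors are $\gtrsim\rho L\Delta$.

Now suppose that $\Gamma(3\theta)\le1/16$. Lemmas \ref{L6} and \ref{L7} cover $\Xi(\theta)+\chi^2\delta^2$. For the remaining term, run the algorithm on $f_n(x)=-gx$ from $0$ without noise or quantization. Both errors equal $g^2$. After truncation, the gap is at most $g^2(\gamma K_0\bar K+\gamma K+1/(2L))$. We may therefore take
\[
g^2=\frac12\min\Big\{\frac\Delta{\gamma K_0\bar K},\frac{L\Delta}{1+tK}\Big\}.
\]
The largest of the three lower bounds is $\gtrsim\min\{\rho L\Delta,C(\theta)\}$. Since $C$ is non-decreasing, a small enough $c\le c_3$ proves the claim.
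\end{IEEEproof}

\begin{Rmk}[Interpretation of Theorem \ref{T2}]
If $tK\le1$ and $C(t)\le L\Delta$, then \eqref{simple} gives $\mathcal E_*\asymp\hat{\mathcal E}_*\asymp C(t)$. For $tK>1$, the functions $a_k$ and $b_k$ grow exponentially, and the bounds match below the level $\rho L\Delta$ after a constant rescaling of $t$. If $\Gamma(ct)>1/16$, the worst-case error does not vanish as $K_0\to\infty$, even with identical losses and exact gradients.
\end{Rmk}

\begin{Rmk}[Scope of Theorem \ref{T2}]
The lower bound concerns GenQSGD with worst-case admissible quantizers and unrestricted dimension. A particular quantizer, or another algorithm, may do better. The constant $c$ is very small and has not been optimized. We do not determine the error at each step size above $1/(L\bar K)$, where \eqref{old} exceeds $4G^2$. Those step sizes are included in the optimization below.
\end{Rmk}

\section{Optimization of Algorithm Parameters}
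\subsection{Problem Formulation}
The time and energy costs in \cite{LCL} equal $K_0$ times explicit costs per global iteration, which do not involve $\gamma$. For given workloads, mini-batch size, and quantization variances, both are therefore minimized by the following problem.

\begin{Prob}[Fewest Global Iterations]
For a target error $\epsilon>0$, find
\[
K_0^*\triangleq\min\big\{K_0:\ \hat{\mathcal E}_*\le\epsilon\text{ for some }\gamma\in(0,1/L]\big\}.
\]
\end{Prob}

\subsection{Solution}
Let $t_\epsilon$ be the largest $\tau$ with $\Gamma(\tau)\le1/16$ and $\Xi(\tau)\le\epsilon$. It can be computed by bisection.

\begin{Thm}[Optimal Number of Global Iterations]\label{T3}
There is $\epsilon_0>0$, depending only on $K_1,\dots,K_N$ and $q_0,\dots,q_N$, such that the following holds for all $\epsilon\le\epsilon_0L\Delta$. If $\epsilon<c\chi^2\delta^2$, then $K_0^*=\infty$. If $\epsilon\ge33\chi^2\delta^2$, then
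\[
K_0^*\asymp\frac{L\Delta}{\epsilon\bar Kt_\epsilon},
\]
and $\gamma=t_\epsilon/(33L)$ attains this order. The same holds for $\mathcal E_*$ if the step size is restricted to $(0,1/(L\bar K)]$.
\end{Thm}
\begin{IEEEproof}
For the upper bound, use Theorem \ref{T1} with the stated $\gamma$ and $K_0=\lceil6\Delta/(\gamma\bar K\epsilon)\rceil$. Each of its three terms is at most $\epsilon/3$.

For the lower bound, let $\Gamma(t^*)=1/16$ and set
\[
t_1=\min\{1/\bar K,\ 2t^*/c\},\qquad\epsilon_0=\min\{c\rho(t_1)t_1/2,\ 1/(6N)\}.
\]
Suppose that $(\gamma,K_0)$ achieves the error $\epsilon$, and let $\tau=\min\{t,t_1\}$. Apply Theorem \ref{T2} to the smaller class with smoothness constant $L'=\tau/\gamma\in[t_1L,L]$. Since $c\rho(\tau)L'\Delta\ge2\epsilon$, we must have $C(c\tau)\le\epsilon/c$. It follows that
\[
c\chi^2\delta^2\le\epsilon,\qquad c\tau\le t^*,\qquad c^2\tau\le t_\epsilon,\qquad K_0\ge\frac{cL\Delta}{\epsilon\bar Kt}.
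\]
The first inequality proves the infeasibility claim. The second forces $\tau=\min\{t,1/\bar K\}$. If $t\bar K\le2$, then $t\le2\tau\le2t_\epsilon/c^2$, and we are done.

If $t\bar K>2$, then $\bar Kt_\epsilon\ge c^2$, so it suffices to show $K_0\gtrsim L\Delta/\epsilon$. Let $g>0$ and $P=2g/L$. Give all workers the noiseless loss with
\[
f'(x)=-\max\{\eta,\ g-L\operatorname{dist}(x,P\mathbb Z)\},\qquad\eta\in[0,g],
\]
and use exact communication. From $0$, the average update is at most $P/2$ for $\eta=0$ and exceeds $P$ for $\eta=g$. Choose $\eta$ so that it equals $P$. By periodicity, $\hat{\mathcal E}=g^2$. All local models lie in $[0,(K_0+N)P]$, so truncation gives a gap of at most $3(K_0+N)g^2/L$. Hence $\epsilon\ge L\Delta/(3(K_0+N))$. As $\epsilon\le L\Delta/(6N)$, this gives $K_0\ge L\Delta/(6\epsilon)$.
\end{IEEEproof}

\begin{Rmk}[Equal Workloads and Quantizers]
If $K_n=K\ge2$ and $q_n=q$ for all workers, then Theorem \ref{T3} and \eqref{simple} give
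\[
K_0^*\asymp\frac{L\Delta}\epsilon\left[(1+q_0)\Big(1+\frac qN+\frac{(1+q)\sigma^2}{NKB\epsilon}+\frac{q\delta^2}{N\epsilon}\Big)+\frac\sigma{\sqrt{KB\epsilon}}+\frac\delta{\sqrt\epsilon}\right].
\]
For $\delta=0$ and large $B$, this is of order $(1+q_0)(1+q/N)L\Delta/\epsilon$. In contrast, multiplying the first and last terms of \eqref{old} shows that it can certify the error $\epsilon$ only if $K_0\ge16(q_0+q+q_0q)L\Delta G^2/\epsilon^2$, whatever $B$, $K$, and $\gamma$ are.
\end{Rmk}

\section{Conclusion}
We bounded the error of GenQSGD without identically distributed data or bounded second moments, and proved a matching lower bound for arbitrary workloads and quantization variances. For small target errors above the order of the workload bias, the two bounds determine the number of global iterations, and hence the time and energy costs, up to absolute constants. Matching bounds for varying step sizes and weighted aggregation are not addressed here.

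\end{document}
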